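# Nearly optimal rates for private federated U-statistics with Hölder kernels of degree k ≥ 3, without cryptographic assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately $n$ parties, each holding one instance, can release a U-statistic of degree $k$ when they have private channels but no cryptographic assumption and no trusted setup. We require $(\epsilon,\delta)$-differential privacy against every coalition that leaves $h$ parties honest. Let $h\le(1/2-\rho)n$ for a fixed $\rho>0$, let $\epsilon\le1$ and $\delta=n^{-3}$, and assume $N=nh\epsilon^2\ge1$. For every fixed degree $k\ge3$, dimension $d$ and smoothness $s\in(0,1]$, we show that the minimax mean squared error for the worst $s$-Hölder kernel on $[0,1]^d$ is
$$N^{-\min\{1,\ 2sk/((k-1)d)\}}$$
up to logarithmic factors. The lower bound allows any number of rounds. The upper bound uses only secure sums, but it needs many rounds and is not computationally efficient. For $k=2$ we obtain the same rate unless $10/3<d/s<6$, where a gap remains. For each individual kernel on a finite domain, we also bound the required $N$ from both sides by a single parameter of the kernel.

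## 1 Introduction

A U-statistic of degree $k$ averages a kernel $f$ over all $k$-tuples of a sample (Hoeffding, 1948). The Gini mean difference has degree 2. Triplet losses in metric learning and criteria for multipartite ranking have higher degree.

In federated learning the instances belong to different parties, so nobody can evaluate the kernel alone. One solution is to evaluate it by secure multiparty computation (MPC) and to add noise for differential privacy (DP). Without an honest majority, general MPC needs a cryptographic assumption or a trusted dealer. Sums are an exception, since they can be computed securely with private channels alone.

In this paper we ask how much accuracy is lost by doing without general MPC. We measure the mean squared error (MSE) as a function of the degree, the dimension of the data and the number of honest parties.

### 1.1 Related works

Bell et al. (2020) treat degree 2 under local DP. Their MSE is $O(t^2/(n\epsilon^2))$ for data in $t$ bins and $O(1/(\epsilon\sqrt n))$ for Lipschitz kernels on $[0,1]$.

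Ghazi et al. (2023) characterize the non-interactive local error in degree 2 by a factorization norm. This gives $\tilde O(t/(n\epsilon^2))$ on $t$ bins and $\tilde O(1/(n\epsilon^2))$ for Lipschitz kernels on $[0,1]$. Their three-round protocol removes the dependence on the norm once $n$ exceeds a polynomial in the norm and in $\log t$. Butucea et al. (2023) find the interactive and non-interactive rates for one particular quadratic functional, the integrated squared density.

Sinh and Ramon (2026) handle every degree. They assume MPC functionalities for evaluating the kernel and for drawing noise. With $m$ kernel evaluations they obtain MSE $O(1/m+1/(n\epsilon)^2)$. They consider two threat models: $\mathcal M_{\rm Dis}$, with one honest party, and $\mathcal M_{\rm HF}$, with a constant honest fraction. They compare with the degree-2 protocols of Bell et al. and Ghazi et al., which leaves open what the best protocol without these functionalities can achieve.

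Lower bounds for distributed DP are known for sums (Beimel et al., 2008), for two parties (McGregor et al., 2010), for one-round robust shuffle protocols (Cheu and Ullman, 2021) and for non-interactive multi-server protocols (Cheu and Yan, 2023).

We borrow several ideas.

- Hyperplanes over finite fields were used as hard instances by Feldman and Ghazi (2017).
- Splitting the parties into two sides goes back to Chor and Kushilevitz (1991). The Hellinger tools are due to Bar-Yossef et al. (2004) and Jayram (2009), and were applied to estimation by Braverman et al. (2016).
- Our rule for choosing queries follows the information argument of Russo and Van Roy (2016). Our parameter for individual kernels is a relative of the dimensions of Feldman (2017) and the coefficients of Chen and Rakhlin (2025).
- Lemma A.1 iterates Maurey's sampling argument (Pisier, 1981). Products of sampling errors also appear in the non-private debiasing protocol of Gopalan et al. (2025).

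### 1.2 Contributions

Let $N=nh\epsilon^2$ with $\epsilon\le1$. The degree, dimension and smoothness are fixed. Our lower bounds assume $h\le(1/2-\rho)n$ and $\delta\le c/(nh)$.

- For $k\ge3$, we estimate the U-statistic of any bounded kernel on $t$ bins with MSE $\tilde O(t^{1-1/k}/N)$. The main point is the decay as $1/N$ at every accuracy. It comes from a product inequality for errors at different scales (Lemma A.1).
- For $k\ge3$, we determine the minimax MSE for $s$-Hölder kernels, $s\le 1$, in every dimension, up to logarithms in $n/\delta$ (Theorems 4.3 and 4.4). This includes fully interactive local DP. For $k=2$ our bounds match only when $d/s\le10/3$ or $d/s\ge6$.
- For an individual kernel on $t$ bins, one parameter determines the $N$ needed for error $\alpha$, up to a constant factor in $\alpha$ and a factor $\alpha^{-2}\log^2t\,\log^2(n/\delta)$ in $N$ (Theorem 4.6). For Boolean semi-algebraic kernels of bounded complexity, the required $N$ grows at most polylogarithmically with $t$.

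Section 2 gives the background and Section 3 the protocol. Section 4 states the results, Section 5 compares them with earlier approaches, and Section 6 concludes. The proofs are in the appendices.

## 2 Background

**Notations.** We write $[t]=\{1,\dots,t\}$. Distributions on $[t]$ are vectors in $\mathbb R^t$, and $e_z$ is the point mass at $z$. We identify a function $A$ on $[t]^k$ with the multilinear form $A(u_1,\dots,u_k)$. Filling only some arguments gives a tensor of lower order. The largest absolute entry of a tensor $B$ is $\|B\|_\infty$. The constants $c,C,n_0>0$ depend only on $k,d,s,\rho$ and may change from line to line.

**U-statistics.** For a symmetric kernel $f$ of degree $k\ge2$ with values in $[-1,1]$, let
$$U_f(x)=\binom nk^{-1}\sum_{i_1<\dots<i_k}f(x_{i_1},\dots,x_{i_k}),\qquad \theta_f(P)=\mathbb E_{X_1,\dots,X_k\sim P}\,f(X_1,\dots,X_k).$$
If $R$ is the empirical distribution of $x$, then $|U_f(x)-\theta_f(R)|\le k^2/n$. For i.i.d. data from $P$, the statistic $U_f$ has mean $\theta_f(P)$ and variance at most $k/n$ (Hoeffding, 1948).

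**Hölder kernels.** For $0<s\le1$, the class $\mathcal F(k,d,s)$ consists of the symmetric $f:([0,1]^d)^k\to[-1,1]$ with $|f(x)-f(x')|\le\|x-x'\|_\infty^s$. The case $s=1$ gives the Lipschitz kernels.

**Evaluation metrics.** For an output $\hat U$, the sample error and the population error are
$$E_{\rm smp}=\sup_x\mathbb E\big(\hat U-U_f(x)\big)^2,\qquad E_{\rm pop}=\sup_P\mathbb E_{x\sim P^n}\big(\hat U-\theta_f(P)\big)^2 .$$

**Differential privacy.** A random variable is $(\epsilon,\delta)$-DP in $x_i$ if changing $x_i$ alone changes the probability of any event from $p$ to at most $e^\epsilon p+\delta$. Throughout, $0<\epsilon\le1$ and $\delta\le1/2$.

## 3 Proposed protocol

**Threat model.** There are $n$ parties and an aggregator, who has no input and produces the output. They follow the protocol, use independent private coins, and exchange discrete messages over private channels for any finite number of rounds. They share no correlated randomness at the start.

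A protocol is **$(\epsilon,\delta,h)$-private** if, for every set $S$ of at most $n-h$ parties, the joint view of $S$ and the aggregator is $(\epsilon,\delta)$-DP in each $x_i$ with $i\notin S$. The adversary's computation is unbounded. The case $h=1$ has the corruption threshold of $\mathcal M_{\rm Dis}$ and includes every local DP protocol. The case $h=\Theta(n)$ has the threshold of $\mathcal M_{\rm HF}$.

**Functionality.** The protocol accesses the data only through noisy linear queries.

**Definition 3.1 (Oracle).** Let $R$ be an unknown member of a known set of distributions on $[t]$. An oracle answers a query $\phi\in\{\pm1\}^t$ with a number $Y$ from a fixed finite set, using fresh randomness. The law of $Y$ is a known function of $(\phi,R)$, and
$$\mathbb E\,e^{\lambda(Y-\langle\phi,R\rangle)}\le e^{\lambda^2/2}\quad\text{for all real }\lambda .$$

A query in $[-1,1]^t$ can be rounded at random to $\{\pm1\}^t$. The answer is then unbiased and has variance at most 2.

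**Query strategy.** Theorem 4.2 provides a strategy for estimating $\theta_A(R)$ from an oracle. Against a given prior on $R$, it first computes a reference distribution $\bar R$. It then expands $\theta_A(R)$ in powers of $R-\bar R$, estimates the terms of low order and discards the others. The minimax theorem removes the need for a prior.

> **Protocol 3.2.** Input: $f\in\mathcal F(k,d,s)$, the parameters $\epsilon,\delta,h$ with $\delta>0$, and the data $x$.
>
> Set $T=\lfloor cN/\log^2(n/\delta)\rfloor$. Let $J\ge1$ be the least integer with $2^{dJ}\ge T^{k/(k-1)}$. If $T<J$, output 0.
>
> 1. *Discretization phase.* For $0\le j\le J$, let $f_j$ evaluate $f$ after moving each argument to the centre of its dyadic cube of side $2^{-j}$. For $j\ge1$, let $A_j=2^{js}(f_j-f_{j-1})$. This is a symmetric kernel on $t_j=2^{dj}$ bins with values in $[-1,1]$.
> 2. *Query phase.* For each $j\in[J]$, the aggregator runs the strategy for $A_j$ with $\lfloor T/J\rfloor$ queries and obtains $\hat\theta_j$. A query $\phi$ is answered as follows.
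>    - Party $i$ evaluates $\phi$ on its bin and adds $n$ independent uniform signs.
>    - It splits the result into additive shares modulo a large integer, one share for each party.
>    - Each party sends the sum of its shares to the aggregator, who reconstructs the total and divides it by $n$.
> 3. *Aggregation phase.* The output is $\hat U=f_0+\sum_{j=1}^J2^{-js}\hat\theta_j$. Here $f_0$ is a known constant.

## 4 Properties

**Correctness.** The noise in each answer is $1/n$ times a sum of $n^2$ signs. Phase 2 is therefore an oracle for the binned empirical distribution.

**Privacy and security.** The signs added by the honest parties protect each of them (Appendix A.1).

**Lemma 4.1.** If $c$ is small enough, Protocol 3.2 is $(\epsilon,\delta,h)$-private.

**Communication complexity.** The protocol performs at most $T\le N$ successive secure sums, each on $O(\log n)$ bits. Its strategy solves a finite but very large game. We claim no efficient way to compute it.

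**Utility.** We first state the result for a finite domain (Appendices A.2 and A.3).

**Theorem 4.2.** Let $A:[t]^k\to[-1,1]$ be symmetric, with $t\ge2$. For every oracle and every $T\ge1$, some strategy with at most $T$ queries estimates $\theta_A(R)$, for every admissible $R$, with MSE at most $C\log^C(2tT)\,r_k(t,T)$. Here
$$r_k(t,T)=\frac{t^{1-1/k}}T\quad(k\ge3),\qquad r_2(t,T)=\frac1T+\min\Big\{\frac t{T^{3/2}},\Big(\frac t{T^2}\Big)^{1/3}\Big\}.$$

For Hölder kernels the rate is
$$\psi(N)=N^{-\min\{1,\ 2sk/((k-1)d)\}} .$$
We call the parameters *exceptional* if $k=2$ and $10/3<d/s<6$.

**Theorem 4.3 (Upper bound).** Let $1\le h\le n$, $\delta>0$ and $N\ge1$. If the parameters are not exceptional, then for every $f\in\mathcal F(k,d,s)$ Protocol 3.2 satisfies
$$E_{\rm smp}\le C\log^C(n/\delta)\,\psi(N),\qquad E_{\rm pop}\le C/n+C\log^C(n/\delta)\,\psi(N).$$
For exceptional parameters, the same bounds hold with $\psi(N)$ replaced by $N^{-1/4-5s/(2d)}$.

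**Optimality.** The lower bound holds for every protocol in the threat model (Appendix B).

**Theorem 4.4 (Lower bound).** Let $k\ge2$, $n\ge n_0$, $1\le h\le(1/2-\rho)n$, $0\le\delta\le c/(nh)$ and $N\ge1$. There is an $f\in\mathcal F(k,d,s)$ for which every $(\epsilon,\delta,h)$-private protocol has $E_{\rm smp}\ge c\,\psi(N)$. There is also one for which every such protocol has $E_{\rm pop}\ge c\,(1/n+\psi(N))$.

**Corollary 4.5 (Local model).** Let $n\ge n_0$ and $n\epsilon^2\ge1$, and suppose the parameters are not exceptional. Under fully interactive $\epsilon$-local DP, the optimal $E_{\rm pop}$ for the worst $f\in\mathcal F(k,d,s)$ is $\psi(n\epsilon^2)$, up to powers of $\log n$. One bit from each party suffices.

**Individual kernels.** For a symmetric $f:[t]^k\to[-1,1]$ with $t\ge 2$, define
$$\kappa_f(\alpha)^2=\inf_{Q,\mu}\ \max_{\phi\in[-1,1]^t}\ \mathbb E_{P\sim\mu}\langle\phi,P-Q\rangle^2 .$$
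The infimum is over distributions $Q$ and finitely supported priors $\mu$ on $\{P:|\theta_f(P)-\theta_f(Q)|\ge\alpha\}$. An empty infimum is $\infty$. A protocol is *$\alpha$-accurate* if, for every $P$, on i.i.d. data from $P$ its output is within $\alpha$ of $\theta_f(P)$ with probability at least $0.9$.

**Theorem 4.6.** Let $0<\alpha\le1/2$.

(a) Suppose $h\le(1/2-\rho)n$ and $\delta\le c/(nh)$. If an $(\epsilon,\delta,h)$-private protocol is $\alpha/C$-accurate, then $N\ge c/\kappa_f(\alpha)^2$.

(b) A $5\alpha$-accurate $(\epsilon,\delta,h)$-private protocol exists whenever $\delta>0$, $n\ge C/\alpha^2$ and
$$N\ge \frac{C\log^2t\,\log^2(n/\delta)}{\alpha^2\,\kappa_f(\alpha)^2}.$$

**Corollary 4.7.** Let $f$ be a symmetric $\{0,1\}$-valued kernel on any $t\ge2$ points of $\mathbb R^d$, given by a Boolean combination of a bounded number of polynomial inequalities of bounded degree. Then $\kappa_f(\alpha)\ge\alpha^{C}$ for $\alpha\le1/2$, where $C$ also depends on these two bounds. Hence $N\ge\alpha^{-C}\log^2t\,\log^2(n/\delta)$ and $n\ge C/\alpha^2$ suffice for accuracy $\alpha$.

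This covers distance thresholds and the event that $k$ points are in convex position. The proofs are in Appendix C.

## 5 Comparison

Table 1 gives the exponent $a$ in $E_{\rm smp}\approx N^{-a}$ for Lipschitz kernels. The first row is what the $\tilde O(t/N)$ bound of Ghazi et al. (2023) yields when it is applied to each level $A_j$.

| | $d\le2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ | $d=8$ |
|---|---|---|---|---|---|---|
| From Ghazi et al., $k=2$ | 1 | 2/3 | 1/2 | 2/5 | 1/3 | 1/4 |
| Optimal, $k=2$ | 1 | 1 | in $[7/8,1]$ | in $[3/4,4/5]$ | 2/3 | 1/2 |
| Optimal, $k=3$ | 1 | 1 | 3/4 | 3/5 | 1/2 | 3/8 |
| Optimal, $k=4$ | 1 | 8/9 | 2/3 | 8/15 | 4/9 | 1/3 |

*Table 1. Error exponents without cryptographic assumptions. Larger is better.*

**Comparison with MPC.** When it evaluates all tuples, the protocol of Sinh and Ramon has $E_{\rm smp}=O(1/(n\epsilon)^2)$ in every dimension. Fix $\epsilon$ and an honest fraction in $(0,1/2)$, and take $\delta=n^{-3}$. Then $N=\Theta(n^2)$, and our results say when private channels alone can match MPC over the whole class $\mathcal F(k,d,s)$, up to logarithms.

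- For $k\ge3$, the sample error $n^{-2}$ is attainable if and only if $d/s\le2k/(k-1)$.
- For every $k\ge2$, the population error $n^{-1}$ is attainable if and only if $d/s\le4k/(k-1)$.

The second statement includes the exceptional parameters, because there $N^{-1/4-5s/(2d)}\le N^{-2/3}=o(1/n)$.

**Honest majority.** Some restriction on $h$ is needed in Theorem 4.4. For $h>n/2$, general MPC is possible with private channels alone (Ben-Or et al., 1988).

## 6 Conclusion

For Hölder kernels of degree at least 3, we determined the best accuracy available without cryptographic assumptions, up to logarithms, when the honest fraction is bounded below one half. The sample error depends on $n$, $h$ and $\epsilon$ through the product $nh\epsilon^2$.

We did not close the gap for $k=2$ and $10/3<d/s<6$. It is also open whether the rates can be reached with few rounds and in polynomial time.

## A Analysis of Protocol 3.2

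### A.1 Privacy

*Proof of Lemma 4.1.* We may assume $T\ge1$. Fix a coalition and consider one query. By the secrecy of additive sharing, the coalition's view can be simulated from its own inputs and coins and the total submitted by the honest parties. Up to an affine map, this total is a count of sensitivity 1 plus $\mathrm{Bin}(M,1/2)$ noise, with $M\ge nh$. This is the binomial mechanism of Dwork et al. (2006).

Consecutive binomial probabilities have ratio $(M-y)/(y+1)$. Outside an event of probability $\delta_0=\delta/(2T)$, the noise $y$ satisfies $|y-M/2|\le\sqrt{M\ln(2/\delta_0)}$. Moreover $T\le n^2$, and $T\ge1$ gives $nh\ge\log^2(n/\delta)/c$. One query is therefore $(\epsilon_0,\delta_0)$-DP with
$$\epsilon_0=O\Big(\sqrt{\log(n/\delta)/(nh)}\Big)\le1 .$$
By advanced composition (Dwork et al., 2010), $T$ adaptive queries are $(\epsilon',\delta)$-DP with $\epsilon'=\epsilon_0\sqrt{2T\ln(2/\delta)}+2T\epsilon_0^2$. This is at most $\epsilon$ for small $c$. ∎

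### A.2 Two lemmas

In A.2 and A.3, $X\lesssim Y$ means $X\le C\log^C(2tT)\,Y$, with $C$ depending only on $k$.

For $m$ a power of two, let $S_m$ be the set of averages of $m$ vectors of the form $\pm e_z$. Define
$$\Phi_m=\big\{g/\|g\|_\infty:\ g=A(u_1,\dots,u_{k-1},\cdot)\neq0,\ \ u_1,\dots,u_{k-1}\in S_m\big\}.$$
Then $\Phi_m\subseteq\Phi_{2m}$ and $|\Phi_m|\le(2t)^{mk}$. Call a vector $u$ **$m$-small** if $\|u\|_1\le1$ and $|\langle\phi,u\rangle|\le m^{-1/2}$ for all $\phi\in\Phi_m$.

Being $m$-small is a convex condition, so it survives conditional expectations. The first lemma shows that each small argument contributes its own factor, with no independence assumption.

**Lemma A.1 (Product inequality).** Let $0\le i\le k$, and let $u_a$ be $m_a$-small for $a\in[i]$. Then
$$\|A(u_1,\dots,u_i,\cdot,\dots,\cdot)\|_\infty\lesssim\prod_{a=1}^im_a^{-1/2}.$$

*Proof.* We use induction on $i$. The case $i=0$ is trivial. By symmetry, assume that $m=m_i$ is the largest of the $m_a$.

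Each $u_a$ lies in the convex hull of the vectors $\pm e_z$. For $a<i$, let $\hat u_a\in S_m$ be an average of $m$ i.i.d. such vectors with mean $u_a$, independently for different $a$. Put $\xi_a=\hat u_a-u_a$. For any fixed tensor $B$ of order at most $k$, Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\|B(\xi_a,\cdot,\dots,\cdot)\|_\infty\le\|B\|_\infty\sqrt{2\ln(2t^k)/m}.\tag{1}$$

Fix $y\in[t]^{k-i}$ and let $g=A(\hat u_1,\dots,\hat u_{i-1},e_{y_1},\dots,e_{y_{k-i}},\cdot)$. All $k-1$ filled arguments belong to $S_m$. Since $u_i$ is $m$-small,
$$|A(u_1,\dots,u_i,e_{y_1},\dots,e_{y_{k-i}})|=|\mathbb E\langle g,u_i\rangle|\le m^{-1/2}\,\mathbb E\|g\|_\infty .$$

Expand each $\hat u_a$ in $g$ as $u_a+\xi_a$. Consider the term that uses $u_a$ exactly for $a\in I\subseteq[i-1]$. Apply the induction hypothesis to $(u_a)_{a\in I}$, and then apply (1) to the remaining independent $\xi_a$, one at a time. The expected sup norm of this term is
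$$\lesssim m^{-(i-1-|I|)/2}\prod_{a\in I}m_a^{-1/2}\le\prod_{a<i}m_a^{-1/2}.$$
Summing over the $2^{i-1}$ sets $I$ completes the induction. ∎

Now let $R$ be drawn from a finitely supported prior. Let $\mathcal H$ be the history of queries and answers, and put $\bar R=\mathbb E[R\mid\mathcal H]$. For a random vector $u$, define
$$v(u)=\max_{\phi\in[-1,1]^t}\mathbb E\big[\langle\phi,u\rangle^2\mid\mathcal H\big].$$
By convexity, the maximum is attained in $\{\pm1\}^t$.

**Lemma A.2.** Let $Z_1,\dots,Z_M$ be random variables generated from $R$ before the interaction. Suppose $Z_a$ takes at most $e^{w_a}$ values, with $w_a>0$. Some strategy with fewer than $T$ queries has a history $\mathcal H$ such that
$$\mathbb E\,v\big(\mathbb E[R\mid Z_a,\mathcal H]-\bar R\big)\le4Mw_a/T\qquad\text{for all }a .$$

*Proof.* At the current history, write $v_a=v(\mathbb E[R\mid Z_a,\mathcal H]-\bar R)$. Choose $a$ maximizing $v_a/w_a$, and ask a query $\phi$ attaining $v_a$.

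Given $\mathcal H$, the answer $Y$ is sub-Gaussian with variance proxy 2, because $\langle\phi,R\rangle\in[-1,1]$. By the Donsker–Varadhan inequality, a law whose mean differs by $\gamma$ from that of $Y$ has KL divergence at least $\gamma^2/4$ from the law of $Y$. Conditioning on $Z_a$ shifts the mean by $\langle\phi,\mathbb E[R\mid Z_a,\mathcal H]-\bar R\rangle$. At this history, the mutual information between $Z_a$ and $Y$ is thus at least $v_a/4$.

Each query therefore increases $\sum_aI(Z_a;\mathcal H)/w_a$ by at least $\frac14\mathbb E\max_a(v_a/w_a)$. This sum never exceeds $M$. So $\mathbb E\max_a(v_a/w_a)\le4M/T$ after some fixed number of queries less than $T$. Stop there. ∎

### A.3 Proof of Theorem 4.2

We first fix a finitely supported prior. We construct a strategy with $O(T)$ queries whose squared error is $\lesssim r_k(t,T)$ with probability at least $2/3$. No constant will depend on the prior.

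**Summaries at every scale.** Let $L\ge1$ be the least integer with $4^L\ge T$. Let $1\le\ell\le L$ and $m=2^\ell$. By Hoeffding's inequality and a union bound over $\Phi_m$, every $R$ has an empirical distribution $Z_\ell$ on $O(m^2\log t)$ points such that
$$|\langle\phi,R-Z_\ell\rangle|\le m^{-1/2}\qquad\text{for all }\phi\in\Phi_m.\tag{2}$$
Fix one such $Z_\ell$ for each $R$. It takes at most $\exp(O(4^\ell\log^2t))$ values. Also let $z$ be one random sample from $R$. These variables are never observed. Apply Lemma A.2 to $z,Z_1,\dots,Z_L$.

Set $R_0=\bar R$, $R_\ell=\mathbb E[R\mid Z_\ell,\mathcal H]$ for $1\le\ell\le L$, and $R_{L+1}=R$. Put
$$\Delta_\ell=R_{\ell+1}-R_\ell,\qquad\Delta=R-\bar R=\sum_{\ell=0}^L\Delta_\ell .$$
We need three facts.

(i) *The vector $\Delta_\ell/4$ is $2^\ell$-small.* We have $\|\Delta_\ell\|_1\le2$, which settles $\ell=0$. For $\ell\ge1$, taking conditional expectations shows that (2) also holds with $R_\ell$ in place of $R$. Hence $|\langle\phi,R-R_\ell\rangle|\le2\cdot2^{-\ell/2}$ on $\Phi_{2^\ell}$. The same bound holds for $R-R_{\ell+1}$, because the classes are nested.

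(ii) *$\mathbb E\,v(\Delta_\ell)\lesssim4^\ell/T$.* For $\ell<L$ this follows from Lemma A.2, applied to $R_{\ell+1}-\bar R$ and $R_\ell-\bar R$. For $\ell=L$ it follows from $v(\Delta_L)\le4$.

(iii) *$\mathbb E\,v(\Delta)\lesssim T^{-1/2}$.* Given $(R,\mathcal H)$, the sample $z$ has law $R$. Also $\mathbb E[\Delta\mid\mathcal H]=0$. So for every $\phi\in[-1,1]^t$,
$$\mathbb E[\langle\phi,\Delta\rangle^2\mid\mathcal H]=\mathbb E[\phi(z)\langle\phi,\Delta\rangle\mid\mathcal H]=\mathbb E\big[\phi(z)\langle\phi,\mathbb E[\Delta\mid z,\mathcal H]\rangle\mid\mathcal H\big]\le v\big(\mathbb E[\Delta\mid z,\mathcal H]\big)^{1/2}.$$
Lemma A.2 and Jensen's inequality give the claim.

**Expansion around $\bar R$.** Let $B_i$ be the tensor of order $i$ obtained by filling $k-i$ arguments of $A$ with $\bar R$. It is determined by $\mathcal H$, and $\|B_i\|_\infty\le1$. We have
$$\theta_A(R)=\sum_{i=0}^k\binom kiB_i(\Delta,\dots,\Delta).\tag{3}$$
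Define a norm by
$$\|u\|_*^2=\|u\|_2^2+\sum_{i=2}^kt^{-(i-1)}\sum_{y\in[t]^{i-1}}B_i(e_{y_1},\dots,e_{y_{i-1}},u)^2 .$$
Each of its $k$ parts is an average of squares $\langle\phi,u\rangle^2$ with $\phi\in[-1,1]^t$; for $\|u\|_2^2$, average over uniform signs. Thus $\mathbb E[\|u\|_*^2\mid\mathcal H]\le k\,v(u)$. By (ii), (iii), Markov's inequality and a union bound, with probability at least $0.9$,
$$\|\Delta_\ell\|_*\lesssim2^\ell T^{-1/2}\ \text{ for all }\ell,\qquad\|\Delta\|_*^2\lesssim T^{-1/2}.\tag{4}$$
From now on, fix $(R,\mathcal H)$ satisfying (4).

**The effect of discarding a term.** For $i\ge2$, the Cauchy–Schwarz inequality gives
$$|B_i(u_1,\dots,u_i)|\le t^{(i-1)/2}\prod_a\|u_a\|_* .$$
Fix scales $\ell_1,\dots,\ell_i$, and let $G=2^{\ell_1+\dots+\ell_i}$. Lemma A.1 with (i) gives one bound, and the last display with (4) gives another:
$$|B_i(\Delta_{\ell_1},\dots,\Delta_{\ell_i})|\lesssim\min\big\{G^{-1/2},\ G\,t^{(i-1)/2}T^{-i/2}\big\}\le\big(t^{(i-1)/2}T^{-i/2}\big)^{1/3}.$$
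The last step takes the geometric mean with weights $2/3$ and $1/3$, which cancels $G$. Summing over the $(L+1)^i$ choices of scales gives
$$B_i(\Delta,\dots,\Delta)^2\lesssim\big(t^{1-1/i}/T\big)^{i/3}.\tag{5}$$

**The effect of estimating the linear term.** Ask the query $B_1$ a total of $T$ times, average the answers and subtract $\langle B_1,\bar R\rangle$. This estimates $B_1(\Delta)$ with MSE at most $2/T$.

**The effect of estimating the quadratic term.** Draw $\sigma$ uniformly from $\{\pm1\}^t$ and set $g=B_2(\sigma,\cdot)/\sqrt t$. Then
$$\sqrt t\ \mathbb E_\sigma\big[\langle\sigma,\Delta\rangle\langle g,\Delta\rangle\big]=B_2(\Delta,\Delta).$$
Let $K=\lceil\sqrt T\rceil$. With $K$ queries for $\sigma$ and $K$ for $g/\|g\|_\infty$, we obtain unbiased estimates $X$ of $\langle\sigma,\Delta\rangle$ and $X'$ of $\langle g,\Delta\rangle$. (If $g=0$, take $X'=0$.) Given $\sigma$, they are independent, with variances at most $2/K$ and $2\|g\|_\infty^2/K$.

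Both inner products are Rademacher sums whose coefficient vectors have Euclidean norm at most $\|\Delta\|_*$. Their fourth moments are therefore at most $3\|\Delta\|_*^4$. Each entry of $g$ is sub-Gaussian with variance proxy 1, so $\mathbb E\|g\|_\infty^4=O(\log^2t)$. By Cauchy–Schwarz and (4),
$$\mathbb E(XX')^2\le\mathbb E\Big[\Big(\langle\sigma,\Delta\rangle^2+\frac2K\Big)\Big(\langle g,\Delta\rangle^2+\frac{2\|g\|_\infty^2}K\Big)\Big]\lesssim\frac1T .$$
Averaging $K$ independent copies of $\sqrt t\,XX'$ uses $O(T)$ queries. It estimates $B_2(\Delta,\Delta)$ with MSE $\lesssim t/T^{3/2}$.

**Total error.** The term $i=0$ of (3) is known.

For $k\ge3$, estimate the linear and quadratic terms and discard the rest. We may assume $r=t^{1-1/k}/T\le1$, since otherwise the output 0 suffices. Then $1/T\le r$ and $t/T^{3/2}=(t^{2/3}/T)^{3/2}\le r$. For $3\le i\le k$, the right side of (5) is at most $r^{i/3}\le r$.

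For $k=2$, estimate the linear term. Estimate or discard the quadratic term, whichever has the smaller bound.

In both cases, Markov's inequality gives squared error $\lesssim r_k(t,T)$ with overall probability at least $2/3$.

**Removing the prior.** Round the output to the nearest multiple of $1/T$ in $[-1,1]$. There are now finitely many deterministic strategies within the query budget. Against every finitely supported prior, one of them succeeds with probability at least $2/3$. By the minimax theorem, for every finite set of admissible $R$, some mixed strategy succeeds with probability at least $2/3$ on each member. The mixed strategies form a compact set, so one of them does so for all admissible $R$.

The median of $O(\log(2T))$ independent runs fails with probability at most $1/T$. Its MSE is thus $\lesssim r_k(t,T)$. Dividing $T$ by a logarithmic factor meets the budget of $T$ queries and changes the bound only by logarithmic factors. For bounded $T$, output 0. ∎

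### A.4 The effect of discretization

*Proof of Theorem 4.3.* If $T$ is bounded by a constant, which includes the case $T<J$, then $N=O(\log^2(n/\delta))$ and the claim is trivial.

Otherwise, let $R$ be the empirical distribution of $x$. We have $\|f-f_J\|_\infty\le t_J^{-s/d}$ and $t_J=\Theta(T^{k/(k-1)})$. By Theorem 4.2 and the triangle inequality, the MSE for $\theta_f(R)$ is, up to powers of $\log T$, at most
$$T^{-2sk/((k-1)d)}+\max_{1\le t\le t_J}t^{-2s/d}\,r_k(t,T).$$

For $k\ge3$, the expression being maximized is monotone in $t$. Its values at the two endpoints are $O(\psi(T))$.

For $k=2$, the term $1/T$ of $r_2$ contributes at most $1/T$. The remaining term is monotone on each side of $t=T^{5/4}$. The endpoints again contribute $O(\psi(T))$, and the break point contributes $T^{-1/4-5s/(2d)}$. This is at most $T^{-1}$ when $d/s\le10/3$, and at most $T^{-4s/d}$ when $d/s\ge6$. In between, it is the dominant term.

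Replacing $T$ by $N$ costs a power of $\log(n/\delta)$. Passing from $\theta_f(R)$ to $U_f(x)$ adds $O(n^{-2})=O(1/N)$. Passing to $\theta_f(P)$ adds $O(1/n)$. ∎

*Proof of Corollary 4.5.* Let $\eta=(e^\epsilon-1)/(e^\epsilon+1)$. For each query $\phi$, take $\lceil\eta^{-2}\rceil$ new parties. Each sends a sign with mean $\eta\,\phi(x_i)$, which is $\epsilon$-DP. The average of these signs, divided by $\eta$, is an oracle for the binned population distribution. We can afford $T=\Theta(n\epsilon^2)$ queries unless $n\epsilon^2=O(1)$, in which case the upper bound is trivial. The preceding proof then gives the upper bound. The lower bound is Theorem 4.4 with $h=1$ and $\delta=0$. ∎

## B Lower bounds

### B.1 Families that no private protocol detects

Set $\beta=\rho/100$ and $c_0=1/21600$.

**Lemma B.1.** Let $h\le(1/2-\rho)n$. Let $Q$ be a distribution on a finite set. Let $\mu$ be a finitely supported prior on distributions on that set, such that $\mathbb E_{P\sim\mu}\langle\phi,P-Q\rangle^2\le\kappa^2$ whenever $\|\phi\|_\infty\le1$. Suppose $nh(\epsilon^2\kappa^2+\delta)\le c_0$.

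Then for every $(\epsilon,\delta,h)$-private protocol, there is a $P$ in the support of $\mu$ such that the output laws on i.i.d. data from $Q$ and from $(1-\beta)Q+\beta P$ are within total variation distance $1/5$.

*Proof.* Write $d_H(p,q)^2=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. This is a metric, it satisfies data processing, and its square is jointly convex. Total variation is at most $\sqrt2\,d_H$.

Call a party *switched* if its input is drawn from $P$ instead of $Q$. Inputs are always independent.

We use the standard rectangle property. Split the participants into blocks and record all messages between different blocks. The probability of this transcript is a product of one factor per block, and each factor depends only on that block's input law. Given the transcript, the inputs and coins of different blocks are independent, and the conditional law of each block depends only on its own input law.

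**Step 1: one party.** Let $V$ be a discrete random variable that is $(\epsilon,\delta)$-DP in $x_i$. Draw the other inputs from $Q$. Let $V_P$ and $V_Q$ be its laws with and without switching $i$. We claim that
$$\mathbb E_{P\sim\mu}\,d_H(V_P,V_Q)^2\le\zeta^2:=6(\epsilon^2\kappa^2+\delta).\tag{6}$$

Let $K(y\mid x)$ be the channel from $x_i$ to $V$, and let $r=K(\cdot\mid x_0)$ for a fixed $x_0$. Clip $K(y\mid x)$ to the interval $[e^{-\epsilon}r(y),e^\epsilon r(y)]$ and call the result $\tilde K$. Privacy gives $\sum_y|K-\tilde K|(y\mid x)\le2\delta$. We can write
$$\tilde K(y\mid x)=r(y)\big(1+(e^\epsilon-1)\phi_y(x)\big),\qquad\|\phi_y\|_\infty\le1,$$
where $\phi_y$ does not depend on $P$. Therefore
$$\big\|\sqrt{\tilde KP}-\sqrt{\tilde KQ}\big\|_2^2\le\frac{e^\epsilon(e^\epsilon-1)^2}4\,\mathbb E_{y\sim r}\langle\phi_y,P-Q\rangle^2 .$$
The prefactor is at most $3\epsilon^2$. Also $\|\sqrt{KP}-\sqrt{\tilde KP}\|_2^2\le2\delta$, and likewise for $Q$. The inequality $(a+b+c)^2\le3(a^2+b^2+c^2)$ now gives (6).

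**Step 2: one block.** Fix a set $W$ of at most $n/2-h$ parties. Split it into $\lceil|W|/h\rceil$ sets $W_b$ of size at most $h$. Complete each $W_b$ to a block by adding its own $h-1$ parties from outside $W$. This needs at most $|W|+h\le n-|W|$ outside parties, so it is possible. The remaining parties and the aggregator form a last block.

Consider one block, with $W_b=\{i_1,\dots,i_w\}$. Let $S_j$ consist of its $h-1$ added parties together with $i_1,\dots,i_j$. Let $\Pi^j$ be the list of messages between $S_j$ and all other participants. Let $D_j$ be the Hellinger distance between the law of $\Pi^j$ when $i_1,\dots,i_j$ are switched and its law when nobody is switched. Thus $D_0=0$.

For $j\ge1$, both $\Pi^{j-1}$ and $\Pi^j$ are $(\epsilon,\delta)$-DP in $x_{i_j}$:

- $\Pi^{j-1}$ is known to $S_{j-1}$, which excludes $i_j$ and has at most $n/2\le n-h$ parties.
- $\Pi^j$ is known to the complement of $S_j$, which excludes $i_j$ and has at most $n-h$ parties besides the aggregator.

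Index four experiments by two bits. The first bit says whether $i_1,\dots,i_{j-1}$ are switched, and the second says whether $i_j$ is switched. Put
$$a_j=d_H(\Pi^j_{01},\Pi^j_{00}),\qquad b_j=d_H(\Pi^{j-1}_{01},\Pi^{j-1}_{00}).$$
By (6), each has mean square at most $\zeta^2$.

The transcript $\Pi^j$ is a function of $\Pi^{j-1}$ and of the inputs and coins outside $S_{j-1}$. Given $\Pi^{j-1}$, these have the same law in experiments $11$ and $01$. Hence
$$D_j\le d_H(\Pi^{j-1}_{11},\Pi^{j-1}_{01})+a_j\le d_H(\Pi^{j-1}_{11},\Pi^{j-1}_{00})+b_j+a_j .$$
By the rectangle property, the laws satisfy $\Pi^{j-1}_{11}\Pi^{j-1}_{00}=\Pi^{j-1}_{10}\Pi^{j-1}_{01}$ pointwise. This gives the cut-and-paste identity, and then
$$d_H(\Pi^{j-1}_{11},\Pi^{j-1}_{00})=d_H(\Pi^{j-1}_{10},\Pi^{j-1}_{01})\le D_{j-1}+b_j .$$
So $D_j\le D_{j-1}+a_j+2b_j$. Minkowski's inequality yields $\mathbb E_\mu D_w^2\le9w^2\zeta^2$.

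**Step 3: all blocks.** For a set $I$ of indices $b$, switch the parties in $\bigcup_{b\in I}W_b$. Let $\chi_I$ be the square root of the law of the transcript between blocks, and let $F(I)=\frac12\|\chi_I-\chi_\emptyset\|_2^2$.

This transcript is determined by the messages entering or leaving block $b$ together with the inputs and coins outside that block. Step 2, the rectangle property and data processing give $\mathbb E_\mu F(\{b\})\le9|W_b|^2\zeta^2$.

We now follow Jayram (2009). For disjoint $I$ and $I'$, the rectangle property gives $F(I\cup I')=\frac12\|\chi_I-\chi_{I'}\|_2^2$. For disjoint $I_1,\dots,I_m$, it follows that
$$\sum_{a<a'}F(I_a\cup I_{a'})\le m\sum_aF(I_a).$$
If $m$ is even, average over perfect matchings. Some way of merging the sets in pairs multiplies the sum of their $F$-values by at most $m/(m-1)$. Start from the singletons, pad with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$.

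The aggregator's block is never switched, so the law of the output given the transcript is the same in all experiments. Hence switching $W$ moves the output law by a mean squared Hellinger distance of at most
$$36\zeta^2\sum_b|W_b|^2\le36nh\zeta^2\le1/100 .$$

**Step 4: i.i.d. data.** Sampling from $(1-\beta)Q+\beta P$ switches each party independently with probability $\beta$. By Markov's inequality, more than $\rho n$ parties are switched with probability at most $1/100$. Since $\rho n\le n/2-h$, Step 3 applies otherwise. By convexity, the mean squared Hellinger distance between the two output laws is at most $1/50$. Some $P$ attains this bound, and for it the total variation distance is at most $1/5$. ∎

### B.2 Proof of Theorem 4.4

Assume $\delta\le c_0/(2nh)$. We use the following two-point argument, in which the target is either $U_f(x)$ or the population value.

Suppose the output laws of two experiments are within total variation distance $1/5$. Suppose the target is at most $y$ in the first and at least $y+\gamma$ in the second, each with probability at least $0.9$. Thresholding the output at $y+\gamma/2$ is a test whose two error probabilities sum to at least $0.8$. So in one of the experiments, the estimation error is at least $\gamma/2$ with probability at least $0.3$. The MSE is then at least $\gamma^2/14$.

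**The term $N^{-2sk/((k-1)d)}$.** Let $q$ be a large prime, let $t=q^k$, and let $Q$ be uniform on $\mathbb F_q^{k-1}\times\mathbb F_q$. For an affine map $a:\mathbb F_q^{k-1}\to\mathbb F_q$, let $P_a$ be uniform on its graph. The values of a uniformly random affine map are uniform and pairwise independent. Hence
$$\mathbb E_a\langle\phi,P_a-Q\rangle^2\le q^{-(k-1)}\qquad\text{whenever }\|\phi\|_\infty\le1 .$$

Put $b=\beta^k$. Among the $q^k$ affine maps, choose a set $\mathcal A$ of size between $bq^k/80$ and $bq^k/40$. The uniform prior on $\{P_a:a\in\mathcal A\}$ satisfies the variance hypothesis of Lemma B.1 with $\kappa^2=80/(bq^{k-1})$. By Bertrand's postulate, we can choose $q=\Theta(N^{1/(k-1)})$ so that $N\kappa^2\le c_0/2$.

Let $g$ equal 1 on the $k$-tuples contained in the graph of some $a\in\mathcal A$, and 0 elsewhere.

- Under $Q$, a union bound gives $\theta_g\le b/40$. By Markov's inequality, $U_g\le b/4$ with probability at least $0.9$.
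- Under $(1-\beta)Q+\beta P_a$ with $a\in\mathcal A$, we have $\theta_g\ge b$. By Chebyshev's inequality, $U_g\ge b/2$ with probability at least $0.9$ once $n\ge n_0$.

Place the $t$ symbols at points of $[0,1]^d$ separated by $\omega=1/\lceil t^{1/d}\rceil$ in sup norm. Define
$$f(x)=\max_{y:\,g(y)=1}\big(\omega^s-\|x-y\|_\infty^s\big)_+ .$$
Since $\|x-y\|_\infty^s$ is a metric, $f\in\mathcal F(k,d,s)$. On the chosen points, $f=\omega^sg$. Lemma B.1 and the two-point argument with $\gamma=b\omega^s/4$ bound both errors from below by
$$c\,\omega^{2s}\ge c\,N^{-2sk/((k-1)d)}.$$

**The terms $1/N$ and $1/n$.** Let $f$ average the first coordinates of its arguments. Let $Q$ be the point mass at the origin. Let $P$ move mass $p=\sqrt{c_0/(8N)}$ to $(1,\dots,1)$. Lemma B.1 applies with $\kappa=2p$.

Under $Q$, both targets are 0. Under the mixture, the population value is $\beta p$. If $n\beta p\ge40$, Chebyshev's inequality also gives $U_f\ge\beta p/2$ with probability at least $0.9$. Hence $E_{\rm pop}\ge c/N$ always, and $E_{\rm smp}\ge c/N$ when $n\beta p\ge40$.

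If $n\beta p<40$, then $1/N=O(n^{-2})$. Take two datasets that differ in one instance and whose statistics differ by $1/n$. The output is $(\epsilon,\delta)$-DP, so the two output laws are within total variation distance $1-e^{-\epsilon}(1-\delta)\le1-1/(2e)$. Thresholding at the midpoint gives $E_{\rm smp}\ge c/n^2\ge c/N$.

Finally, $E_{\rm pop}\ge c/n$ is the classical non-private bound for a Bernoulli mean. For each of the two errors, choose the kernel that gives the larger bound. ∎

## C Individual kernels

*Proof of Theorem 4.6(a).* Assume $\delta\le c_0/(2nh)$ and $N\kappa_f(\alpha)^2<c_0/2$. Choose $Q$ and $\mu$ close enough to the infimum to satisfy the hypothesis of Lemma B.1.

For each $P$ in the support, $p(\lambda)=\theta_f(Q+\lambda(P-Q))-\theta_f(Q)$ is a polynomial of degree at most $k$ with $|p(1)|\ge\alpha$. The extremal property of Chebyshev polynomials gives $|p(1)|\le(4/\beta)^k\max_{[0,\beta]}|p|$. So there is a $\lambda_P\in[0,1]$ with $|p(\beta\lambda_P)|\ge(\beta/4)^k\alpha$.

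Replace each $P$ by $Q+\lambda_P(P-Q)$. This does not increase any $\langle\phi,P-Q\rangle^2$. Lemma B.1 then gives two distributions whose values of $\theta_f$ differ by at least $(\beta/4)^k\alpha$ and whose output laws are within total variation distance $1/5$. So the protocol is not $(\beta/4)^k\alpha/3$-accurate. ∎

*Proof of Theorem 4.6(b).* If $\kappa_f(\alpha)=\infty$, a constant output suffices. Otherwise, use the oracle of Protocol 3.2, and fix a prior on the empirical distribution $R$.

By sampling, every $R$ has an empirical distribution $Z$ on $O(\alpha^{-2}\log t)$ points with $\|f(R-Z,\cdot,\dots,\cdot)\|_\infty\le\alpha/k$. The same inequality holds with $R'=\mathbb E[R\mid Z,\mathcal H]$ in place of $R$. Changing one argument at a time shows that $\theta_f(R)$ and $\theta_f(R')$ are both within $\alpha$ of $\theta_f(Z)$.

Apply Lemma A.2 to $Z$. Given $\mathcal H$, use $Q=\bar R$ in the definition of $\kappa_f(\alpha)$, with $\mu$ the law of $R'$ conditioned on the event below. This gives
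$$\kappa_f(\alpha)^2\;\mathbb P\big(|\theta_f(R')-\theta_f(\bar R)|\ge\alpha\mid\mathcal H\big)\le v(R'-\bar R).$$
The right side has expectation $O(\log^2t/(\alpha^2T))$. Under the hypothesis on $N$, the value $\theta_f(\bar R)$ is therefore within $3\alpha$ of $\theta_f(R)$ with probability at least $0.95$.

Round it to a multiple of $\alpha$ and remove the prior as in A.3. For $n\ge C/\alpha^2$, we have $|\theta_f(R)-\theta_f(P)|\le\alpha$ with probability at least $0.95$. The total error is at most $5\alpha$. Privacy follows as in Lemma 4.1. ∎

*Proof of Corollary 4.7.* We use Theorem 1.1 of Fox et al. (2016). Suppose a semi-algebraic relation of bounded complexity holds on at least half of a product $X_1\times\dots\times X_k$ of finite subsets of $\mathbb R^d$. Then it holds on all of some sub-product $X_1'\times\dots\times X_k'$ with $|X_i'|\ge c|X_i|$ for every $i$. The constant depends only on $k$, $d$ and the complexity.

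The statement extends to weighted sets. For rational weights, make copies of each point along a dummy coordinate. General weights follow by taking limits. Applying it to $f$ or to $1-f$, we see that every box of positive $Q^k$-mass contains a sub-box of relative mass at least $c^k$ on which $f$ is constant.

Fix $Q$ and start with the box $[t]^k$. In each round, take every box of positive mass on which $f$ is not constant. Split it into at most $2^k$ boxes along the sides of such a sub-box. After $O(\log(1/\alpha))$ rounds there are $M\le\alpha^{-C}$ boxes, and those on which $f$ is not constant have total $Q^k$-mass at most $\alpha/2$.

Suppose $|P(S)-Q(S)|<\alpha/(2kM)$ for every side $S$ of every box. Then the masses of the boxes under $P^k$ and $Q^k$ differ by less than $\alpha/2$ in total, so $|\theta_f(P)-\theta_f(Q)|<\alpha$.

Every $P$ allowed in the definition of $\kappa_f(\alpha)$ therefore violates one of these inequalities, of which there are at most $kM$. For any prior $\mu$, one of them is violated with probability at least $1/(kM)$. Taking $\phi$ to be the indicator of that side gives
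$$\kappa_f(\alpha)^2\ge\frac{\alpha^2}{4(kM)^3}\ge\alpha^{C}.$$
The last claim follows from Theorem 4.6(b), applied with $\alpha/5$. ∎
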